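\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}

\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ad}{\mathtt{ad}}
\newcommand{\sta}{\mathtt{st}}
\newcommand{\co}{\mathtt{co}}
\newcommand{\gr}{\mathtt{gr}}
\newcommand{\pr}{\mathtt{pr}}
\newcommand{\opt}{\mathrm{opt}}
\spnewtheorem{fact}{Fact}{\bfseries}{\itshape}

\begin{document}

\title{Approximating Optimal Inquiry for Stability of Verification Status in Incomplete Argumentation Frameworks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Approximating Optimal Inquiry in IAFs}
\institute{}
\maketitle

\begin{abstract}
Relevance identifies the uncertainties of an incomplete argumentation framework that can affect whether a given set of arguments is an extension. It does not say which to resolve first, and a poor order can take exponentially more questions than a good one. We study how close an efficient questioning policy can come to the best worst-case number of questions needed to reach stability. For admissible, stable and complete semantics, we give a randomized polynomial-time policy for arbitrary frameworks with $n$ arguments. It always reaches stability, and in every scenario its expected number of questions is at most $O(\log^2 n\log\log n)$ times the worst-case optimum. For grounded and preferred semantics, no randomized polynomial-time policy achieves a factor $O(n^{1/5-\varepsilon})$, for any $\varepsilon>0$, unless $NP\subseteq P/poly$. We also obtain a deterministic polynomial-time policy that evaluates any monotone CNF or DNF formula with $m$ clauses or terms within a factor $O(\log^2 m)$ of the optimal worst-case query cost.
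\keywords{Abstract argumentation \and Incomplete knowledge \and Stability \and Query complexity \and Approximation algorithms}
\end{abstract}

\section{Introduction}

Dung's \emph{argumentation frameworks} (AFs) \cite{dung} determine the acceptable sets of arguments, called extensions, from a graph of attacks. While a case is under investigation, parts of that graph are unknown. An \emph{incomplete argumentation framework} (IAF) \cite{baumeister} marks some arguments and attacks as uncertain, and each way of settling them yields a \emph{completion}.

An investigation can end once its question has the same answer in all remaining completions. This condition is called \emph{stability} \cite{mailly,inquiry}. To guide an investigator towards it, Odekerken, Borg and Bex \cite{odekerken} introduced \emph{relevance}: an uncertain element is relevant if the answer hinges on it in some situation. Xiong and Zhang \cite{xiong} carried this notion over to \emph{verification}, the question whether a given set $S$ is an extension. They decided relevance in polynomial time under admissible, stable and complete semantics, proved it $\Sigma_2^p$-complete under preferred semantics, and described the obstacles under grounded semantics.

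The purpose of relevance is to save questions, but it gives no guarantee on their number. Under complete semantics, an investigator who asks only relevant questions may ask $\Omega(n)$ of them where $O(\log n)$ always suffice (Example~\ref{ex:address}). Even estimating the optimal number within a factor $n^{1/2-\varepsilon}$ is NP-hard (Proposition~\ref{prop:value}). We ask whether an efficient investigator can nevertheless \emph{act} almost optimally.

Our benchmark is the worst-case expected number of questions of the best policy, which may use randomness and unlimited computation. The answer depends on the semantics.
\begin{enumerate}
\item Under admissible, stable and complete semantics, a randomized polynomial-time policy comes within a factor $O(\log^2 n\log\log n)$ of the benchmark, on every IAF with $n$ arguments (Theorem~\ref{thm:main}). The policy never errs and assumes no distribution on completions. Complete semantics is the substantial case.
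\item For monotone CNF and DNF formulas, a special case that also arises in database provenance \cite{amarilli}, a deterministic greedy policy comes within a factor $O(\log^2 m)$, where $m$ is the number of clauses or terms (Theorem~\ref{thm:monotone}).
\item Under grounded and preferred semantics, no randomized polynomial-time policy comes within a factor $O(n^{1/5-\varepsilon})$ unless $NP\subseteq P/poly$. This holds even on frameworks where stability is easy to recognize (Theorem~\ref{thm:hard}).
\end{enumerate}

Section~2 fixes notation. Section~3 defines inquiry and proves the upper bounds, and Section~4 proves the lower bound. Section~5 compares the results with earlier work, and Section~6 concludes.

\section{Preliminaries}

\paragraph{Argumentation frameworks and semantics.}
An AF is a finite directed graph $F=\langle\A,\R\rangle$ whose vertices are \emph{arguments} and whose arcs are \emph{attacks}. A set $S\subseteq\A$ is \emph{conflict-free} if it contains no attack. It \emph{defends} $a$ if it attacks every attacker of $a$. A conflict-free set is \emph{admissible} ($\ad$) if it defends its members, and \emph{stable} ($\sta$) if it attacks all other arguments. An admissible set is \emph{complete} ($\co$) if it contains every argument it defends. The \emph{grounded} extension ($\gr$) is the least complete set. It is obtained from $\emptyset$ by repeatedly adding the defended arguments. The \emph{preferred} extensions ($\pr$) are the maximal admissible sets. We write $\sigma(F)$ for the extensions of $F$ under semantics $\sigma$.

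\begin{definition}[Incomplete argumentation framework \cite{baumeister}]
An IAF $I=\langle\A,\A^?,\R,\R^?\rangle$ consists of disjoint sets $\A,\A^?$ of certain and uncertain arguments, and disjoint sets $\R,\R^?$ of certain and uncertain attacks on $\A\cup\A^?$. We put $n=|\A\cup\A^?|$.
\end{definition}

A \emph{scenario} $\omega:\A^?\cup\R^?\to\{0,1\}$ declares each uncertain element present (1) or absent (0). Its \emph{completion} $F_\omega$ has the certain and the present arguments, together with the certain and the present attacks between them. As in \cite{fazzinga,xiong}, a set with an absent member is not an extension.

\begin{definition}[Stability and relevance \cite{xiong}]
Given $I$, $S\subseteq\A\cup\A^?$ and $\sigma$, let $V_\sigma(\omega)=1$ if $S\in\sigma(F_\omega)$, and $V_\sigma(\omega)=0$ otherwise. The set $S$ is stable-$\sigma$ w.r.t.\ $I$ if $V_\sigma$ is constant. An uncertain element is relevant if $V_\sigma$ depends on it.
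\end{definition}

\paragraph{Evaluating Boolean functions.}
Let $f$ be a Boolean function in which each variable $v$ has a positive integer cost $c_v$. A \emph{policy} for $f$ queries the variables of a fixed, unknown assignment $x$, adaptively and possibly at random. It stops only when the answers determine $f(x)$. Its \emph{cost} is the maximum over $x$ of the expected total cost of its queries, and $\opt(f)$ is the least cost of a policy. With unit costs, $\opt(f)$ is the zero-error randomized query complexity, which is at most the decision tree depth \cite{buhrman}.

A \emph{certificate} for $x$ is a set of variables whose values under $x$ determine $f$. A \emph{packing} of a family of sets gives each set $O$ a real weight $z_O\ge0$ so that $\sum_{O\ni v}z_O\le c_v$ for all $v$. Its \emph{value} is $\sum_O z_O$.

\begin{fact}\label{fact:basic}
(a) Fixing variables does not increase $\opt(f)$.
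(b) Every assignment has a certificate of cost at most $\opt(f)$.
(c) Fix $x$ and a family of sets $O$ such that, for each $O$, altering $x$ inside $O$ can change $f(x)$. Then every packing of the family has value at most $\opt(f)$.
\end{fact}
\begin{proof}
For (a), simulate an optimal policy. For (b), take its cheapest run on the assignment. For (c), a certificate for $x$ meets every set of the family.\qed
\end{proof}

\paragraph{Cycles.}
We identify a directed cycle, possibly a loop, with its vertex set. A \emph{feedback set} is a set of vertices meeting every cycle. We use the following results.

\begin{fact}\label{fact:fvs}
Given a directed graph with at most $n$ vertices and vertex costs, one can compute in polynomial time a maximum packing of its cycles \cite{gls}. If that packing has value $\nu$, one can also compute in polynomial time a feedback set of cost $O(\nu\log n\log\log n)$ \cite{even,seymour}.
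\end{fact}

\section{Inquiry under Admissible, Stable and Complete Semantics}

\subsection{Definitions for inquiry}

\begin{definition}[Inquiry]
An inquiry policy for $(I,S)$ under $\sigma$ is a policy for $V_\sigma$ in which every uncertain element costs $1$. We write $\opt_\sigma(I,S)$ for $\opt(V_\sigma)$.
\end{definition}

Thus each question resolves one uncertain element, and the policy may stop only when $S$ is stable-$\sigma$ w.r.t.\ the resulting IAF. A question about an attack with an absent endpoint is allowed and counted, although it is useless. We look for a single randomized polynomial-time algorithm for the following task.

\begin{flushleft}
\begin{tabular}{p{0.97\textwidth}}
\toprule
$\sigma$-\textsc{inquiry}\\
\midrule
\textbf{Given:} An IAF $I$, a set $S\subseteq\A\cup\A^?$, and query access to a scenario.\\
\textbf{Task:} Make $S$ stable-$\sigma$ with few questions compared with $\opt_\sigma(I,S)$.\\
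\bottomrule
\end{tabular}
\end{flushleft}

Under complete semantics, this task includes evaluating any monotone CNF formula $\varphi$. Let $I_\varphi$ have an uncertain self-attacking argument for each variable, and a certain argument for each clause, attacked by the variables of that clause. The empty set is complete iff every present argument has an attacker. So for $S=\emptyset$ we have $V_\co=\varphi$.

\begin{example}\label{ex:address}
Let $\varphi$ be the following form of the monotone address function \cite{wegener}. For each $T\subseteq\{1,\dots,2t\}$ it has the clause $\bigvee_{i\in T}a_i$ if $|T|=t+1$, and the clause $y_T\vee\bigvee_{i\in T}a_i$ if $|T|=t$. Once all $a_i$ are known, at most one $y_T$ matters. Hence $\opt_\co(I_\varphi,\emptyset)\le2t+1=O(\log n)$. A policy that starts with the $y_T$ and finds them all present asks $\binom{2t}{t}=\Omega(n)$ questions, each of them relevant when asked.
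\end{example}

\begin{theorem}\label{thm:main}
For $\sigma\in\{\ad,\sta,\co\}$, $\sigma$-\textsc{inquiry} has a randomized polynomial-time policy that always reaches stability and, on every $(I,S)$, has cost
\[O(\log^2 n\,\log\log n)\cdot\opt_\sigma(I,S).\]
\end{theorem}

The policy cannot work by first estimating the optimum. The next proposition shows this with the pendant-vertex construction used for maximum minimal vertex cover \cite{boria}.

\begin{proposition}\label{prop:value}
For every $\varepsilon>0$, approximating $\opt_\co(I,S)$ within a factor $n^{1/2-\varepsilon}$ is NP-hard.
\end{proposition}
\begin{proof}
Take a graph with $t$ vertices and independence number $\alpha$, and attach $t$ new leaves to each vertex. Let $\varphi$ have a clause $u\vee v$ for each edge of the resulting graph. Then $I_\varphi$ has $n=O(t^2)$ arguments. Query the original vertices and, if the false ones are independent, their leaves. This shows $\opt(\varphi)\le t+t\alpha$. Now make a maximum independent set of the original graph false and all else true. Flipping any one of its $t\alpha$ leaves falsifies $\varphi$, so $\opt(\varphi)\ge t\alpha$. Finally, approximating $\alpha$ within $t^{1-\varepsilon}$ is NP-hard \cite{zuckerman}.\qed
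\end{proof}

\subsection{The monotone case}

The monotone case shows the first idea of the proof. If every clause were expensive to inspect, true variables could be scattered so thinly that no policy would find enough of them.

\begin{theorem}\label{thm:monotone}
There is a deterministic polynomial-time policy that evaluates every monotone CNF formula $\varphi$ with $m\ge1$ clauses at cost at most $2\ln(2m)(1+\ln m)\,\opt(\varphi)$. The same holds for monotone DNF formulas with $m$ terms.
\end{theorem}
\begin{proof}
Let $k=\opt(\varphi)$. Suppose that the formula, simplified by the answers so far, is not constant and has $m'$ clauses. Let $d(v)$ be the number of these clauses containing $v$. The policy chooses a clause $C$ minimizing $\sum_{v\in C}c_v/d(v)$. It queries the variables of $C$ in order of \emph{increasing} $d(v)$ until one is true, simplifies the formula, and repeats.

For the analysis, make each remaining variable $v$ true independently with probability $1-\exp(-c_vm'/(2kd(v)))$. Run an optimal policy for the current formula, and credit it with $d(v)$ whenever it queries a true variable $v$. Whether $v$ is queried is independent of the value of $v$. So the expected credit is at most $m'/(2k)$ times the expected cost, hence at most $m'/2$. On a model the credit is at least $m'$. The formula is therefore false with probability at least $1/2$, and some clause is false with probability at least $1/(2m')$. It follows that the chosen clause satisfies
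\[\sum_{v\in C}\frac{c_v}{d(v)}\le\frac{2k\ln(2m)}{m'}.\]

Suppose the first true variable found in $C$ lies in $d$ clauses. By the order of the queries, the step costs at most $2k\ln(2m)\,d/m'$, and it removes $d$ clauses. If no variable of $C$ is true, the evaluation ends, and the same bound holds with $d=m'$. The fractions $d/m'$ sum to at most $\sum_{j=1}^m1/j\le1+\ln m$. The DNF case follows by negating the inputs and the output.\qed
\end{proof}

\subsection{From verification to support formulas}

In a general IAF, verification is not monotone, and attacks outside $S$ may be uncertain. The following class of formulas captures both features.

\begin{definition}[Support formula]
The variables are divided into \emph{nodes} and \emph{tokens}. A \emph{term} is a lone node, a lone token, or a conjunction $u\wedge g$ of a node $u$ and a token $g$, called its \emph{guard}. The \emph{key} of a term is its node if it has one, and its token otherwise. A \emph{clause} is a disjunction of terms and of at most one negated node, called its \emph{head}. A \emph{support formula} is a conjunction of clauses such that
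\begin{enumerate}
\item no variable occurs twice in a clause, and no token occurs twice in the formula;
\item each node is the head of at most two clauses, of which at most one contains another node.
\end{enumerate}
\end{definition}

The class is closed under deleting clauses, and under fixing variables and simplifying. In particular, setting $u$ to $1$ turns its guards into lone tokens. By condition~1, a certificate for a model contains, for each clause, its head with value $0$ or all variables of a true term.

Satisfiability is decidable in polynomial time. Start with all variables at $1$, and repeatedly set the head of a violated clause to $0$. Only variables that are $0$ in every model are changed. Either a clause without a head becomes violated and there is no model, or we reach the greatest model.

A clause $C$ is \emph{redundant} if the other clauses imply it. This too is decidable in polynomial time: set the head of $C$ to $1$ and its lone variables and guards to $0$, and test the other clauses for satisfiability. Setting these guards to $0$ loses nothing, since they occur only in $C$.

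\begin{proposition}\label{prop:encode}
Given $I$, $S$ and $\sigma\in\{\ad,\sta,\co\}$, one can construct in polynomial time a support formula $\Phi$ with at most $n$ nodes and $2n+1$ clauses such that $\opt(\Phi)\le2\,\opt_\sigma(I,S)$. Every policy for $\Phi$ yields an inquiry policy of no greater cost, with polynomial overhead.
\end{proposition}
\begin{proof}
For arguments $a,b\notin S$, define the following conditions on a scenario. Certain elements count as present, and the status of an attack is read without regard to its endpoints.
\begin{itemize}
\item $t_0$: all members of $S$ are present, and no attack inside $S$ is present.
\item $u_b$: $b$ is present, and no attack from $S$ to $b$ is present.
\item $t_b$: no attack from $b$ to $S$ is present.
\item $g_{ab}$: the attack $(a,b)$ is present.
\end{itemize}
With $a$ and $b$ ranging over the arguments outside $S$, we have
\begin{gather*}
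V_\sta=t_0\wedge\bigwedge_b\neg u_b,\qquad
V_\ad=t_0\wedge\bigwedge_b(\neg u_b\vee t_b),\\
V_\co=V_\ad\wedge\bigwedge_b\Bigl(\neg u_b\vee g_{bb}\vee\bigvee_{a\ne b}(u_a\wedge g_{ab})\Bigr).
\end{gather*}
The first two identities restate the definitions. For the third, a conflict-free set never defends an argument that it attacks. If $u_b$ holds, then $b$ is undefended iff it has an attacker $a\notin S$, possibly $b$ itself, for which $u_a$ holds.

Each condition is a constant or a conjunction of literals over a \emph{block} of uncertain elements, and the blocks are disjoint. Substitute the constants. Treat each other condition $v$ as a variable whose cost $c_v$ is the size of its block, with the $u_b$ as nodes and the rest as tokens. This gives $\Phi$. A query to $v$ is answered by asking about its whole block.

It remains to bound $\opt(\Phi)$. Given an assignment $x$, choose a uniformly random position $J_v$ in each block. Make the literal at $J_v$ equal to $x_v$ and the other literals of the block true. Give all remaining elements fixed values. Simulate an optimal inquiry policy on this scenario, querying $x_v$ only when it asks about $J_v$. This is a policy for $\Phi$.

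Fix $v$, the coins, and the positions in the other blocks. Let $e_1,\dots,e_T$ be the distinct positions of block $v$ that are asked about, in order, when all its literals are true. The actual run agrees with this run until it asks about $J_v$. So we query $x_v$ with probability $T/c_v$, at expected cost $T$. The inquiry policy asks about $e_i$ with probability at least $1-(i-1)/c_v$, so it asks at least $T/2$ questions in this block in expectation. Summing over $v$ completes the proof.\qed
\end{proof}

\begin{example}
Example~3 of \cite{xiong} has $S=\{a\}$, certain attacks $(b,b),(b,c)$, and uncertain attacks $(a,b),(b,a),(a,c)$. Under $\co$ we obtain $\Phi=(\neg u_b\vee t_b)\wedge(\neg u_c\vee u_b)$. The node $u_b$ occurs with both signs, which reflects that both adding and removing $(a,b)$ can help to make $S$ complete.
\end{example}

The policy uses two procedures. \textsc{Halve} satisfies half of the clauses cheaply, provided that the unknown assignment is a model. Its repeated failure suggests that the formula is false, but stability requires a proof. \textsc{Split} lets us turn such failures into a binary search for a proof.

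\subsection{Satisfying half of the clauses}

Fix a support formula $G$ with $m\ge1$ clauses and an integer $k\ge1$, our guess for an upper bound on $\opt(G)$. Put
\[\theta=16k/m,\qquad L=\lceil\ln(2m)\rceil.\]
Let $H$ be obtained from $G$ by fixing some variables. For each node or lone token $v$ of $H$, let $d(v)$ be one plus the number of clauses of $H$ having $v$ as a lone term. Put
\[\rho(v)=c_v+\theta d(v),\qquad \pi(v)=c_v/\rho(v).\]
For a set $\B$ of clauses of $H$, let $b(v)$ count its clauses having a term with key $v$, and let $h(v)$ count its clauses with head $v$. Call $\B$ \emph{cheap} if
\begin{equation}\label{eq:cheap}
\sum_v\min\{c_v/\theta,\ \pi(v)b(v)\}<L|\B|.
\end{equation}
A cheap set is nonempty. It plays the role of the chosen clause in Theorem~\ref{thm:monotone}.

\begin{lemma}\label{lem:cheap}
If a cheap set exists, one can be found in polynomial time. A cheap set exists whenever $k\ge\opt(G)$, $H$ has more than $m/2$ clauses, and every head in $H$ costs at least $\theta$.
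\end{lemma}
\begin{proof}
Let $H$ have $m'$ clauses. Build a network with an arc of capacity $L$ from a source to each clause, an arc of capacity $\pi(v)$ from each clause to each of its keys $v$, and an arc of capacity $c_v/\theta$ from each $v$ to a sink. Consider the cuts having exactly the clauses of $\B$ on the source side. The least of their capacities is $L(m'-|\B|)$ plus the left side of \eqref{eq:cheap}. Hence a minimum cut yields a cheap set if there is one.

Assume the hypotheses of the second claim, and suppose there is no cheap set. A maximum flow then gives numbers $q_{C,v}$, for each clause $C$ and each of its keys $v$, with
\[0\le q_{C,v}\le\pi(v),\qquad\sum_vq_{C,v}=L,\qquad\sum_Cq_{C,v}\le c_v/\theta.\]

We build a random assignment. First, independently for each node $u$, choose which of its guards are true. Give its guard in clause $C$ an interval of length $q_{C,u}/\pi(u)\le1$, and lay these intervals end to end. Make a guard true iff its interval meets a uniformly random translate of $\mathbb Z$. Each guard is then true with probability equal to the length of its interval, and at most $c_u/(\theta\pi(u))+1$ guards of $u$ are true. Next, make each node and lone token $v$ true independently with probability $\pi(v)$.

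The terms of a clause $C$ are independent, and the term with key $v$ is true with probability at least $q_{C,v}$. So $C$ is false with probability at most $e^{-L}\le1/(2m)$. The assignment is thus a model of $H$ with probability at least $1/2$.

Run an optimal policy for $H$ on this assignment. When it queries a node or lone token $v$, credit it with the number of clauses with head $v$, which is at most $2c_v/\theta$. If $v$ is true, also credit it with the number $N(v)$ of clauses in which $v$ is a lone term or has a true guard. We have $N(v)\le d(v)+c_v/(\theta\pi(v))$, and hence $\pi(v)N(v)\le2c_v/\theta$.

Given the guards, whether $v$ is queried is independent of its value. The expected credit is therefore at most $4\,\opt(H)/\theta\le m/4$. But on a model the queried variables form a certificate, so the credit is at least $m'$. The expected credit is thus at least $m'/2>m/4$, a contradiction.\qed
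\end{proof}

\paragraph{Procedure \textsc{Halve}$(G,k)$.}
Query every head of cost less than $\theta$. Let $H$ denote $G$ simplified by the answers obtained in this call. While $H$ has more than $m/2$ clauses, do the following.
\begin{enumerate}
\item Find a cheap set $\B$. Fail if there is none, or if $H$ has an empty clause.
\item Draw a variable $v$ with probability proportional to\footnote{To use fair coins, round the probabilities within a factor $2$ to dyadic rationals and multiply the budget in step~3 by $4$.}
\[\lambda(v)=\min\{1/\theta,\ b(v)/\rho(v)\}+h(v)/c_v.\]
\item Fail if querying $v$ would raise the total cost of this loop above $132(L+1)k$. Otherwise query $v$ and update $H$.
\end{enumerate}
The procedure \emph{succeeds} when at most $m/2$ clauses remain.

\begin{lemma}\label{lem:halve}
\textsc{Halve}$(G,k)$ runs in polynomial time and always costs $O(k\log(2m))$. If $k\ge\opt(G)$ and the unknown assignment $x$ is a model of $G$, it succeeds with probability at least $1/2$.
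\end{lemma}
\begin{proof}
The initial queries cost at most $m\theta=16k$, and each iteration fixes a variable. This gives the first claim.

For the second, consider the loop without its budget. Fix a certificate $\Gamma$ for $x$ of cost at most $k$. For each clause of $G$, fix a \emph{witness} inside $\Gamma$, namely its false head or a true term. Let
\[\Psi=\sum_{v\in\Gamma\text{ unqueried}}c_v\;+\;\theta\sum_{C\text{ remaining}}(\text{number of unqueried variables in the witness of }C).\]
This quantity never increases, and $0\le\Psi\le k+2\theta m=33k$. Every remaining clause contributes at least $\theta$, and what is left of its witness is its head or one of its terms. Together with Lemma~\ref{lem:cheap}, this shows that step~1 never fails.

Let $\Delta(v)$ be the decrease of $\Psi$ if $v$ is queried next. Assign each clause of $\B$ to its head if that is its witness, and otherwise to the key of what is left of its witness. Suppose that $j\ge1$ clauses are assigned to $v$.
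\begin{itemize}
\item If $x_v=0$, then $v$ is their head. So $\lambda(v)\ge j/c_v$ and $\Delta(v)\ge c_v$.
\item If $x_v=1$, then $b(v)\ge j$. Querying $v$ shortens these $j$ witnesses and satisfies the $d(v)-1$ clauses having $v$ as a lone term. So
\[\Delta(v)\ge c_v+\theta\max\{j,d(v)-1\}\ge\max\{\theta j,\rho(v)/2\}.\]
\end{itemize}
In both cases $\lambda(v)\Delta(v)\ge j/2$. Summing over $v$ and using \eqref{eq:cheap}, we get
\[\sum_v\lambda(v)\Delta(v)\ge|\B|/2,\qquad\sum_v\lambda(v)c_v\le(L+1)|\B|.\]
The expected cost of each iteration is therefore at most $2(L+1)$ times the expected decrease of $\Psi$. The whole loop has expected cost at most $66(L+1)k$, and Markov's inequality finishes the proof.\qed
\end{proof}

\subsection{Splitting a formula}

To search for a violated clause, we would like to run \textsc{Halve} on about half of the clauses. However, a subformula can be much harder to evaluate than the whole formula. In Example~\ref{ex:address}, deleting the clauses without a variable $y_T$ raises the optimum from $O(\log n)$ to $\Omega(n)$. We need subformulas for which this cannot happen.

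\begin{definition}[Self-supporting set]
Let $Y$ be a set of nodes and lone tokens of a support formula $G$. It \emph{touches} a clause if it contains the key of one of its terms. It is \emph{self-supporting} if it touches every clause whose head is in $Y$. The clauses not touched by $Y$ are \emph{open}, and $G_Y$ is their conjunction.
\end{definition}

Let $Y$ be self-supporting, and set its variables and the guards of its nodes to $1$. This satisfies the touched clauses and affects no open clause. Hence
\begin{equation}\label{eq:restrict}
\opt(G_Y)\le\opt(G).
\end{equation}
The same operation turns models of $G$ into models. So if $G$ is satisfiable, its greatest model is $1$ on $Y$.

We will grow $Y$ by adding cycles. The difficulty is that every available cycle may touch most of the open clauses. The next lemma, with Fact~\ref{fact:fvs}, shows that in this case a cheap set of queries meets all cycles.

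\begin{lemma}\label{lem:packing}
Let $G$ be a support formula with at most $m$ clauses, none redundant, and let $Y$ be self-supporting. Consider a family of node sets $O$ such that $Y\cup O$ is self-supporting and $O$ touches more than $m/2$ clauses of $G_Y$. Every packing of this family has value at most $4\,\opt(G)$.
\end{lemma}
\begin{proof}
By averaging, some clause $C$ of $G_Y$ is touched by sets carrying at least half of the weight. By \eqref{eq:restrict}, it suffices to bound their weight by $2\,\opt(G_Y)$. We work in $G_Y$, where each $O$ is self-supporting. As $C$ is not redundant, some assignment $x$ violates $C$ and no other clause.

We first arrange that the set $T$ of true keys of $C$ costs at most $\opt(G_Y)$. If $T$ is nonempty, pick $u\in T$. Its term is $u\wedge g$ with $x_g=0$, and flipping $g$ gives a model. Take a certificate $\Gamma$ for that model of cost at most $\opt(G_Y)$. Since $g$ occurs only in $C$, the values of $x$ on $\Gamma$ satisfy all other clauses. So we may set all keys of $C$ outside $\Gamma$ to $0$, after which $T\subseteq\Gamma$.

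Next, set to $1$ all guards outside $C$, and all guards in $C$ whose node is false. Still only $C$ is violated. Let $O$ touch $C$ and avoid $T$. Setting $O$ to $1$ satisfies every clause it touches, including $C$, and affects no other clause. By Fact~\ref{fact:basic}(c), such sets have total weight at most $\opt(G_Y)$. The sets meeting $T$ have total weight at most the cost of $T$.\qed
\end{proof}

\begin{lemma}\label{lem:split}
There is a deterministic polynomial-time procedure \textsc{Split} with the following property. Given a support formula $G$ with $m\ge1$ clauses and at most $n$ nodes, it makes queries of total cost $O(\log n\log\log n)\,\opt(G)$. It returns a support formula $G'$ with at most $m$ clauses that is equivalent to $G$ simplified by the answers. If $G'$ is satisfiable, it also returns a self-supporting set of $G'$ with at most $3m/4$ touched clauses and at most $3m/4$ open clauses.
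\end{lemma}
\begin{proof}
If $m=1$, query all variables and take $Y=\emptyset$. To bound the cost, make a most expensive variable of each term false and all other variables true. The clause is false, and flipping its head or any false variable satisfies it. So all variables together cost at most $2\,\opt(G)$.

Let $m\ge2$. Start with $Y=\emptyset$ and repeat the pass below, simplifying $G$ after queries. Stop as soon as $G$ is unsatisfiable or has at most $3m/4$ open clauses. Here $m$ always denotes the initial number of clauses.
\begin{enumerate}
\item Query all nodes that are $0$ in every model of $G$. Then delete redundant clauses, one at a time, until none is left.
\item Add the lone tokens to $Y$, one at a time.
\item Form a directed graph on the nodes outside $Y$. It has an arc $(a,b)$ if $a$ is a key of an open clause with head $b$, and a loop at $b$ if $b$ is the head of no open clause. Compute a maximum packing of its cycles. If some cycle of positive weight touches at most $m/2$ open clauses, add it to $Y$ and repeat this step.
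\item Query the feedback set that Fact~\ref{fact:fvs} gives for the last graph.
\end{enumerate}

\emph{The set $Y$ stays self-supporting.}
Only nodes outside $Y$ are queried, so a touched clause stays touched until it disappears. After step~1, the all-ones assignment is a model, so every clause has a term. After step~2, every term of an open clause contains a node. By condition~2 for support formulas, each node is then the head of at most one open clause. Hence adding a cycle in step~3 preserves self-support.

\emph{At most $3m/4$ clauses are touched.}
Before each addition to $Y$, more than $3m/4$ clauses are open, so fewer than $m/4$ are touched. The addition touches at most $\max\{1,m/2\}=m/2$ more.

\emph{Each pass is cheap.}
Flipping any node of step~1 falsifies a model, so that step costs at most $\opt(G)$. When step~3 ends, Lemma~\ref{lem:packing} applies to the cycles of positive weight. The maximum packing thus has value at most $4\,\opt(G)$, and step~4 costs $O(\log n\log\log n)\,\opt(G)$.

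\emph{There are at most three passes.}
The first pass queries a node on every cycle, and no new arc between distinct nodes appears later. So in the second pass all cycles are loops. Each loop has positive weight in a maximum packing. At step~4 of that pass, each node with a loop therefore touches more than $m/2$ open clauses, and all these nodes are queried.

If one of them is true, each open clause it touches is satisfied or acquires a lone token. The procedure then stops by the end of step~2 of the third pass.

Suppose instead that all of them are false. In a model consistent with the answers, a true node outside $Y$ is then the head of an open clause, so it has a true in-neighbour other than itself. As all cycles are loops, no such node exists. Step~1 of the third pass therefore leaves $G$ unsatisfiable or with all nodes outside $Y$ fixed to $0$. If $G$ is still satisfiable, no open clause remains, and the procedure stops.\qed
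\end{proof}

\subsection{Analysis of the full policy}

\begin{proof}[of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:encode}, it suffices to evaluate $\Phi$ at cost $O(\log^2n\log\log n)\,\opt(\Phi)$. The answers determine $\Phi$ iff its simplification is unsatisfiable or has no clauses, which we can test in polynomial time. If $\Phi$ is constant, we ask nothing. Otherwise $\opt(\Phi)\ge1$.

Put $R=1+\lceil\log_{8/7}(2n+1)\rceil$ and $t=\lceil\log_2(4R)\rceil$. An \emph{attempt with guess $k$} starts from $G=\Phi$. It repeats the following round, stopping as soon as $G$ is unsatisfiable or has no clauses.
\begin{enumerate}
\item Apply \textsc{Split}, obtaining a new $G$ and a set $Y$.
\item Run \textsc{Halve}$(G_Y,k)$ independently $t$ times. If $G_Y$ has no clauses, count this as a success.
\item If some run succeeds, simplify $G$ by its answers. Otherwise replace $G$ by $G_Y$.
\end{enumerate}
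A repeated query is answered from memory but still counts towards all budgets.

Suppose a round starts with $m$ clauses and $Y$ touches $s\le3m/4$ of them. After a success, at most $s+(m-s)/2\le7m/8$ clauses remain. Otherwise at most $3m/4$ remain. So there are at most $R$ rounds. By Fact~\ref{fact:basic}(a) and \eqref{eq:restrict}, every formula considered has optimum at most $\opt(\Phi)$.

Now let $k\ge\opt(\Phi)$. By Lemmas~\ref{lem:halve} and~\ref{lem:split}, the attempt costs at most $kB$, for a fixed bound $B=O(\log^2n\log\log n)$. Call a round \emph{unlucky} if $x$ is a model of $G_Y$ and all $t$ runs fail. The probability of having an unlucky round is at most $R2^{-t}\le1/4$. Suppose there is none.
\begin{itemize}
\item If $x$ is a model of $\Phi$, then $G$ is never replaced by $G_Y$. So $G$ stays equivalent to $\Phi$ given the answers, and it ends with no clauses. The answers determine that $\Phi$ is true.
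\item If $x$ is not a model of $\Phi$, then it is never a model of $G$, since $G$ is replaced by $G_Y$ only when $x$ violates $G_Y$. So $G$ ends unsatisfiable. Every model of $\Phi$ consistent with the answers would be a model of $G$. Hence the answers determine that $\Phi$ is false.
\end{itemize}

The policy makes attempts with $k=1,2,4,\dots$ until the answers determine $\Phi$. It aborts an attempt before its cost exceeds $kB$. Once $k$ reaches the total cost of all variables, it queries them all instead. So it always reaches stability in polynomial time. Let $k_0<2\,\opt(\Phi)$ be the first guess that is at least $\opt(\Phi)$. The expected cost is at most
\[k_0B+\sum_{j\ge0}4^{-j}\,2^jk_0B=3k_0B=O(\log^2n\log\log n)\,\opt(\Phi).\]
This proves the theorem.\qed
\end{proof}

\section{Inquiry under Grounded and Preferred Semantics}

Stability of grounded verification is decidable in polynomial time \cite{baumeister,fazzinga}, just as for complete semantics. Reaching it with few questions turns out to be hard.

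\begin{theorem}\label{thm:hard}
Let $\sigma\in\{\gr,\pr\}$ and $\varepsilon>0$. Unless $NP\subseteq P/poly$, no randomized polynomial-time policy for $\sigma$-\textsc{inquiry} has cost $O(n^{1/5-\varepsilon})\cdot\opt_\sigma(I,S)$. This holds even on a class of IAFs without uncertain arguments on which stability, after any answers, is decidable in polynomial time.
\end{theorem}

\subsection{Monotone circuits and commitments}

\begin{proposition}\label{prop:circuit}
Let a nonconstant function $f$ be given by a monotone circuit of fan-in two with $s$ gates, counting inputs. For $\sigma\in\{\gr,\pr\}$, one can construct in polynomial time a set $S$ and an IAF with $O(s)$ arguments, all certain, and one uncertain attack per input. They satisfy $V_\gr=f$ and $V_\pr=\neg f$, respectively.
\end{proposition}
\begin{proof}
Eliminate constant gates. Take an argument $z$ and an argument for each gate, and let $o$ be the output gate. A \emph{challenger} of an argument is a new argument that attacks both it and itself. Give each OR gate one challenger, attacked by both inputs of the gate. Give each AND gate two challengers, attacked by one input each. Give each input gate one challenger, with an uncertain attack from $z$ that represents this input. No admissible set contains a challenger.

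For $\gr$, let $o$ also attack all challengers, and let $S$ consist of $z$ and all gates. The construction of the grounded extension accepts $z$, then the true gates from the inputs upwards. It accepts no false gate before it has accepted $o$. So it accepts $o$ iff $f=1$, and in that case it accepts exactly $S$.

For $\pr$, instead give $z$ a challenger attacked by $o$, and let $S=\emptyset$. By induction on the circuit, if an admissible set contains a gate, then that gate is true and the set contains $z$. A nonempty admissible set thus contains $z$, hence also $o$, and so $f=1$. Conversely, if $f=1$, then $z$ and the true gates form an admissible set. So $\emptyset$ is preferred iff $f=0$.\qed
\end{proof}

On these IAFs, stability is decided by evaluating the circuit with all unknown inputs at $0$ and then at $1$. It remains to find monotone circuits that have a cheap policy which is hard to discover.

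Encode CNF formulas by $\ell$-bit strings, with padding. An \emph{opening} of such a formula \emph{to the bit $b$} is a satisfying assignment, padded to $\ell$ bits, whose first variable has value $b$. A \emph{commitment to $b$} is a formula that has an opening to $b$ and none to $1-b$. The next lemma is a standard use of the minimax theorem, as in Nisan's proof of the hard-core lemma \cite{impagliazzo}. Its distributions need not be efficiently samplable.

\begin{lemma}\label{lem:commit}
Assume $NP\not\subseteq P/poly$. For every constant $p$ there are infinitely many $\ell$ with the following property. There are distributions $\D_0$ and $\D_1$, on $\ell$-bit commitments to $0$ and to $1$ respectively, that no circuit of size $\ell^p$ distinguishes with advantage greater than $\ell^{-p}$.
\end{lemma}
\begin{proof}
Suppose this fails for some $p$ and all large $\ell$. Consider the game in which one player picks a circuit $K$ of size at most $\ell^p+1$, and the other picks commitments $\varphi_0,\varphi_1$ to $0$ and $1$. The payoff is $K(\varphi_1)-K(\varphi_0)$. By the minimax theorem, some distribution on circuits has expected payoff at least $\ell^{-p}$ against every pair.

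By Hoeffding's inequality, some sample of $O(\ell^{2p+1})$ circuits approximates $\mathbb E\,K(\varphi)$ within $\ell^{-p}/3$ for all $2^\ell$ strings $\varphi$. A threshold on the sample gives a polynomial-size circuit that recovers the bit of every commitment. By renaming variables, such circuits find the satisfying assignment of any uniquely satisfiable formula. SAT reduces to this problem in randomized polynomial time \cite{valiant}, so $NP\subseteq P/poly$.\qed
\end{proof}

\subsection{Complexity analysis of inquiry}

We may assume $\varepsilon<1/5$. Choose a constant $\gamma\ge1/\varepsilon$ such that openings can be checked by uniform circuits of size $O(\ell^\gamma)$. Let $w$ be the least power of two with $w\ge\ell^\gamma$, and put $\tau=\ell w\log_2w$.

\begin{definition}\label{def:stages}
There are $w$ \emph{stages}, with disjoint variables. Each stage has a $w\times w$ grid of variables and, for each unordered pair of rows, a \emph{register} of $\tau$ pairs of variables. One cell of each row is \emph{marked}. The stage comes with $w\log_2w$ commitments to the bits of the marked positions. A row is \emph{full} if all its cells are $1$.

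Let $f_{w+1}=1$. For $i=w,\dots,1$, define $f_i$ by the first rule that applies to stage~$i$.
\begin{enumerate}
\item If fewer than two rows are full, $f_i=0$. If more than two are full, $f_i=1$. Otherwise let $Z$ be the register of the two full rows.
\item If some pair of $Z$ is $00$, $f_i=0$. Otherwise, if some pair is $11$, $f_i=1$. Otherwise read $Z$ as a $\tau$-bit string, with $10$ for $1$ and $01$ for $0$.
\item If this string is not a list of openings of the stage's commitments, $f_i=1$.
\item If some marked cell outside the two full rows is $1$, $f_i=1$.
\item Otherwise $f_i=f_{i+1}$.
\end{enumerate}
\end{definition}

A policy that knows the marks can pass a stage quickly. The circuit does not need to know them, since it can read them from $Z$.

\begin{lemma}\label{lem:easy}
From the commitments alone, one can construct in polynomial time a monotone circuit of size $O(w^5\log w)$ for $f_1$. With unit costs, $\opt(f_1)=O(\ell w^2\log w)$.
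\end{lemma}
\begin{proof}
The function $f_i$ is the disjunction of ``at least three rows are full'' and, for each pair of rows $r,r'$ with register $Z$, the conjunction of the following three conditions:
\begin{itemize}
\item rows $r$ and $r'$ are full;
\item no pair of $Z$ is $00$;
\item some pair of $Z$ is $11$, or $Z$ is not a list of openings, or some cell outside rows $r,r'$ is $1$ and is marked according to $Z$, or $f_{i+1}=1$.
\end{itemize}
The tests on the content of $Z$ matter only when every pair is $01$ or $10$. Each bit then comes with its negation, so De Morgan's laws make these tests monotone. Valid openings reveal the true marks, because a commitment opens to only one bit. Each pair of rows needs $O(w^2\log w)$ gates, and the circuit for $f_{i+1}$ is shared. This gives the size bound.

For the policy, suppose it is known that $f_1=f_i$. Query the $w$ marked cells of stage $i$. If at most one is $1$, then $f_i=0$. If exactly two are $1$, query their rows and the register of these rows. This determines $f_i$ or shows that $f_i=f_{i+1}$.

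If at least three marked cells are $1$, rule~5 cannot apply. Query the whole grid and at most one register, and stop. This last case occurs at most once, so the total is at most $w(3w+2\tau)+w^2$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:hard}]
Assume $NP\not\subseteq P/poly$, and fix a randomized polynomial-time policy. By Proposition~\ref{prop:circuit}, we may regard it as a policy for the circuits of Lemma~\ref{lem:easy}. Choose $p$ sufficiently large in terms of $\gamma$ and the exponent of the policy's running time. Take a large $\ell$ and distributions $\D_0,\D_1$ from Lemma~\ref{lem:commit}.

\emph{A random instance and assignment.}
Independently in each stage, choose the marks uniformly, draw their commitments from $\D_0$ and $\D_1$, and choose a uniformly random \emph{hidden pair} of rows. Set the marked cells outside the hidden pair to $0$, and all other cells to $1$. Fill the register of the hidden pair with valid openings, and set all other registers to $0$.

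Rule~5 applies in every stage, so $f_1=1$. Changing any $1$ to $0$ in the register of a hidden pair makes $f_1=0$. The policy must therefore query this register in every stage.

Put $q=\lfloor w^2/48\rfloor$ and fix a stage. Let $E$ be the event that one of the first $q$ queries in this stage goes to the register of the hidden pair. We claim that $\Pr[E]\le1/2$. We prove this for every fixed choice of the policy's coins and of all data of the other stages.

\emph{The commitments do not help.}
To decide $E$, build the instance and simulate the policy until it stops, reaches that register, or has made $q$ queries in the stage. This needs no openings for the stage. For fixed marks and hidden pair, the simulation is a circuit of size at most $\ell^p$ whose inputs are the stage's commitments. Replace these commitments, one at a time, by independent samples from $\D_0$, keeping the answers to queries unchanged. By Lemma~\ref{lem:commit} and averaging, $\Pr[E]$ changes by at most $\ell^{-p}w\log_2w\le1/4$ in total.

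\emph{Without them, the hidden pair is hard to find.}
The instance is now independent of the marks and the hidden pair. Consider a reference run, limited to $q$ queries in the stage, in which all its marked cells and all its registers answer $0$. This run is independent of the hidden pair. If $E$ occurs, the reference run queries the register of the hidden pair or a marked cell in one of its two rows, since the runs agree until then.

The first possibility has probability at most $q/\binom w2\le4q/w^2$. For the second, at most $2q/w$ rows receive more than $w/2$ queries. Each of the first $w/2$ queries in a row discovers its mark with conditional probability at most $2/w$. So the reference run finds at most $4q/w$ marks in expectation. Each row lies in the hidden pair with probability $2/w$, so the second possibility has probability at most $8q/w^2$. The two bounds sum to $12q/w^2\le1/4$, which proves the claim.

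\emph{The ratio.}
By the claim, the policy makes at least $q/2$ queries per stage in expectation, and $\Omega(w^3)$ in all. Some instance and assignment in the support attain this expectation. On that instance, Lemma~\ref{lem:easy} and $\ell\le w^\varepsilon$ show that the policy's cost is at least $\Omega(w^{1-\varepsilon}/\log w)$ times the optimum. But $n=O(w^5\log w)$, so $n^{1/5-\varepsilon}=O(w^{1-5\varepsilon}\log w)$. Since $w$ can be arbitrarily large, the theorem follows.\qed
\end{proof}

\section{Related Work and Discussion}

Table~\ref{tab} places our bounds beside those of Xiong and Zhang \cite{xiong}. The three semantics for which they decide relevance in polynomial time also admit near-optimal inquiry. Their notion of \emph{strong relevance}, a resolution needed in every way of reaching a given status, has a counterpart in step~1 of \textsc{Split}: all nodes forced to $0$ can be queried for at most the optimal cost. Work on possible and necessary verification \cite{baumeister,fazzinga} and on stability and relevance \cite{mailly,inquiry,odekerken} tells an investigator when to stop and what may matter. Our results bound the length of the whole investigation.

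\begin{table}[t]
\centering
\caption{Relevance and inquiry for verification. The last column gives the factor over $\opt_\sigma$ for randomized polynomial-time policies. Its negative entries assume $NP\not\subseteq P/poly$.}
\label{tab}
\begin{tabular}{c@{\qquad}c@{\qquad}c}
\toprule
$\sigma$ & relevance, as shown in \cite{xiong} & inquiry\\
\midrule
$\ad,\sta,\co$ & in $P$ & $O(\log^2n\log\log n)$\\
$\gr$ & in $NP$ & not $O(n^{1/5-\varepsilon})$\\
$\pr$ & $\Sigma_2^p$-complete & not $O(n^{1/5-\varepsilon})$\\
\bottomrule
\end{tabular}
\end{table}

The closest work outside argumentation is that of Amarilli and Amsterdamer \cite{amarilli}, who study the worst-case number of probes needed to evaluate Boolean provenance. They prove coNP-hardness for general formulas and treat read-once formulas and acyclic monotone 2-DNF, leaving general monotone DNF open. Theorem~\ref{thm:monotone} gives an approximately optimal strategy for that whole class. It also shows that deterministic and zero-error randomized query complexity differ by a factor $O(\log^2m)$ on monotone formulas with $m$ terms. Loff and Milovanov \cite{loff} prove that computing the decision tree depth of a general circuit is PSPACE-hard. Hardness of computing the optimum does not rule out good policies, as Proposition~\ref{prop:value} and Theorem~\ref{thm:main} together show. This is why Theorem~\ref{thm:hard} needs its own argument.

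Other guarantees for evaluating Boolean functions are of a different kind. The classical certificate argument \cite{buhrman} gives a decision tree of depth at most $\opt(f)^2$ for unit costs. Charikar et al.\ \cite{charikar} compare a policy with the cheapest certificate of each input, a ratio that is linear already for a disjunction. Allen et al.\ \cite{allen} assume a known product distribution on the inputs. Blanc, Lange and Tan \cite{blanc} obtain a factor $O(\log m)/\delta^2$ for $m$-term DNF, for uniformly random inputs and with error probability $O(\delta)$.

Several ingredients of our proofs have known origins. Counting the true variables that a policy finds under a biased product distribution follows Friedgut, Kahn and Wigderson \cite{friedgut}. Here each bias is fitted to the clauses containing the variable, so that a failed lower bound tells us what to query. The harmonic sum in Theorem~\ref{thm:monotone} is that of greedy set cover \cite{chvatal}. Sampling inversely to cost and charging a fixed optimal solution goes back to Pitt's vertex cover algorithm \cite{pitt}. The registers of Definition~\ref{def:stages} are inspired by the cheat sheets of Aaronson, Ben-David and Kothari \cite{aaronson}.

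The guarantee of Theorem~\ref{thm:main} is an expectation over the policy's coins, for a scenario fixed in advance. It does not cover a respondent who invents answers after seeing the questions. Theorem~\ref{thm:monotone} does cover such a respondent, because its policy is deterministic.

\section{Conclusions}

Under admissible, stable and complete semantics, a randomized polynomial-time policy reaches stability of verification within a polylogarithmic factor of the optimal worst-case expected number of questions. Under grounded and preferred semantics, a polynomial loss is unavoidable unless $NP\subseteq P/poly$. We leave open whether the policy for complete semantics can be made deterministic, whether its factor can be reduced to a constant, and what the best exponent is under grounded semantics.

\end{document}
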